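# Deletion in DenForest: A Short Proof without Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DenForest, due to Kim, Koo, Enkhbat and Moon, stores the density-based clusters of a sliding window as spanning trees. Its main theorem says that deleting a point from a window of $N$ points takes $O(\log N)$ amortized time, assuming that the dimension and the density threshold are fixed and that the spatial index supports logarithmic deletion. The original proof combines kissing numbers with an averaging argument. We prove the theorem, for the same algorithm and under the same assumptions, by applying the pigeonhole principle twice. The proof also gives more: every deletion cuts only a constant number of tree edges. When several points share a timestamp, the bound holds per point over that group. The facts about DenForest that we need, including the exactness of its split test, are proved from the definitions.

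**KEYWORDS:** Density-Based Clustering; Sliding Window; Maximum Spanning Forest; Worst-Case Analysis

## 1 INTRODUCTION

Density-based clustering [7] joins nearby points in crowded regions and reports the connected pieces. On a data stream, old points must also be forgotten. Suppose that a city tracks hot spots among the ride requests of the last hour. When one request becomes stale, several others may cease to lie in a crowded region, and a hot spot may break apart. Deciding this by a graph search can require visiting the whole cluster.

Kim *et al.* [10] avoid the search with *DenForest*. They define core points so that their expiration times are known on arrival, and they keep a maximum spanning forest weighted by these times. Their Theorem 1 says that a cluster splits whenever its tree does. Their Theorem 2, the main performance result, says that `Delete` takes $O(\log N)$ amortized time. The dimension $d$ and the density threshold $\tau$ are treated as constants, and a deletion from the spatial index is taken to cost $O(\log N)$. We keep these assumptions.

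The analysis must count the cores that expire and the edges that are cut. The original proof uses a different argument for each count. We obtain both by covering a ball with a constant number of cells, each so small that its points are all neighbors of one another (Table 1).

**Table 1: The two analyses of one deletion**

| | Kim *et al.* [10] | This paper |
|---|---|---|
| Expiring cores | groups of coincident points, kissing numbers | fewer than $\tau$ per cell, besides the deleted point |
| Edges at an expiring core | average degree of a forest | at most one surviving neighbor per cell |
| Number of cuts | $O(1)$ amortized | $O(1)$ in the worst case |

This paper makes two contributions.

- It proves the deletion bound in three short paragraphs, with no sphere-packing result and no averaging over the stream. The averaging step of [10] is not valid as stated (Example 1), so this also closes a gap.
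- It bounds the work of each individual deletion, or of each group of deletions with equal timestamps. The running time is therefore a worst-case bound whenever the bounds for the underlying data structures are.

Section 2 gives the definitions. Section 3 proves the split theorem, and Section 4 proves the main theorem. Section 5 compares the proofs, and Section 6 credits the ideas that we borrow.

## 2 BACKGROUND

The definitions and operations below are those of [10].

### 2.1 Sliding Windows and Nostalgic Cores

Fix a distance threshold $\epsilon>0$ and an integer $\tau\ge1$. Each point $p$ has a location in $\mathbb R^d$ and a timestamp $p.T$. Any number of points may share a location. Points enter the window $W$ in timestamp order, and points with equal timestamps enter together.

Let $\omega$ be the length of the window. A *deletion step* at time $t$ removes
$$Q=\{q\in W: q.T+\omega\le t\}.$$
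For a count-based window, the timestamps are arrival numbers. Whenever timestamps are distinct, each deletion can be regarded as a step with $|Q|=1$. We write $N$ for the size of $W$ before the step, and read $\log N$ as at least $1$.

**Definition 1 (Nostalgic core).** For $p\in W$, let
$$N'_\epsilon(p)=\{u\in W:\ \|u-p\|\le\epsilon,\ u.T\le p.T\},$$
a set that contains $p$. The point $p$ is a *nostalgic core*, or simply a *core*, if $|N'_\epsilon(p)|\ge\tau$. Its *expiration time* $p.T_c$ is $\omega$ plus the $\tau$-th largest timestamp in $N'_\epsilon(p)$.

Later arrivals do not change $N'_\epsilon(p)$, and deletion steps remove its oldest members. Hence a non-core never becomes a core. A core $p$ remains a core after the step at time $t$ exactly when the $\tau$ youngest members of $N'_\epsilon(p)$ remain, that is, when $p.T_c>t$. In that case $p.T_c$ is unchanged, and we say that $p$ *survives*. The other cores form the set of *expiring* cores,
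$$E=\{x: x\text{ is a core and }x.T_c\le t\}.$$

**Definition 2 (DenGraph).** The graph $G$ has the cores as its vertices. Two cores $y,z$ at distance at most $\epsilon$ are joined by an edge of weight $w(yz)=\min\{y.T_c,z.T_c\}$.

The DenGraph after the step is thus $G-E$. Clusters are the components of the DenGraph, with nearby non-cores attached as border points. The labels of non-cores enter the two theorems only through the time spent relabeling an expiring core.

### 2.2 Data Structures and Costs

DenForest keeps a maximum spanning forest $F$ of $G$, with adjacency lists. It uses three further structures.

- **Link-cut trees.** A weighted forest on at most $N$ vertices supports linking, cutting, connectivity tests and path-minimum queries in $O(\log N)$ time each. The bound is worst-case for the structure of [13], and amortized for the splay-based version [14] used in [10].
- **An expiration table.** The cores are indexed by $T_c$. A balanced search tree suffices to extract $E$ in $O((1+|E|)\log N)$ time.
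- **A spatial index.** As in [10, Section 4.2.1], removing a point is assumed to cost $O(\log N)$.

## 3 SPLITS IN THE FOREST

We use only one property of $F$, the classical path optimality condition [1, 9].

**Definition 3 (Path condition).** A forest $F\subseteq G$ containing all vertices of $G$ satisfies the *path condition* if the ends of every edge $e$ of $G$ are joined in $F$ by a path with no edge lighter than $e$.

Every maximum spanning forest satisfies this condition, since exchanging a lighter edge of the path for $e$ would increase its weight.

**Theorem 1.** *If $F$ satisfies the path condition for $G$, then $F-E$ satisfies it for $G-E$. In particular, $F-E$ and $G-E$ have the same components, and two surviving cores whose path in $F$ meets $E$ are disconnected in $G-E$.*

*Proof.* An edge of $G-E$ has weight greater than $t$, whereas every edge touching $E$ has weight at most $t$. So the path that Definition 3 provides for an edge of $G-E$ avoids $E$. This proves the first claim. The ends of every edge of $G-E$ are therefore connected in its subgraph $F-E$, and the components agree. The last claim follows because paths in a forest are unique. ∎

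Taking $t=x.T_c$ for a core $x$ on the path gives Theorem 1 of [10]. Any cores tied with $x$ leave the DenGraph at the same moment and belong to $E$.

## 4 OPERATIONS OF DENFOREST

### 4.1 Insertion

A new core starts as an isolated vertex, and its edges are added to $F$ one at a time. If an edge closes a cycle, a lightest edge of that cycle is discarded.

**Lemma 1.** *The forest kept by DenForest satisfies the path condition after every insertion and every deletion step.*

*Proof.* The condition holds for the empty window, and Theorem 1 handles deletion steps. For an insertion, add each new edge to $G$ and $F$ at the same time, so that it serves as its own path. If a lightest edge of a cycle is then discarded, reroute every path that used it around the rest of the cycle. The resulting walk uses no lighter edge, and it contains the required path. ∎

### 4.2 Deletion

Algorithm 1 restates `Delete` [10, Algorithm 3]. It is a single call when $|Q|=1$. Otherwise it collects the calls for the points of $Q$, which together cut the same edges.

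**Algorithm 1: The deletion step at time $t$**

```
1  extract E from the expiration table
2  foreach x in E do
3      L ← the current neighbors of x in F
4      foreach y in L do Cut(x, y)
5      report the cluster change and relabel x     // O(1 + |L|) time
6  remove the points of Q from the spatial index
```

The algorithm turns $F$ into $F-E$. If it makes $K$ cuts, the sizes of the sets $L$ sum to $K$. By Section 2.2, its cost is
$$O\big((|Q|+|E|+K)\log N\big).\tag{1}$$

### 4.3 Time Complexity of Deletion

Every ball of radius $\epsilon$ is covered by $c=\lceil2\sqrt d\,\rceil^d$ *cells* of diameter at most $\epsilon$: divide each side of its bounding cube into $\lceil2\sqrt d\,\rceil$ equal parts.

**Theorem 2.** *A deletion step expires at most $\tau c\,|Q|$ cores and makes at most $(c+1)|E|$ cuts. Hence, for fixed $d$ and $\tau$ and with the costs of Section 2.2, it takes $O(\log N)$ time per deleted point. This time is amortized if the link-cut and spatial-index bounds are amortized, and worst-case if both are worst-case.*

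*Proof.* Each core in $E\setminus Q$ loses a neighbor, so it lies in the $\epsilon$-ball around some $q\in Q$. No cell of that ball contains $\tau$ points of $E\setminus Q$, because the youngest of them would still count all $\tau$ after the step and would survive. Thus
$$|E|\le|Q|+(\tau-1)c\,|Q|\le\tau c\,|Q|.$$

The neighbors in $F$ of a core $x\in E$ lie in the $\epsilon$-ball around $x$. No cell of that ball contains two surviving neighbors $y,z$. They would be adjacent in $G-E$, although their path $y,x,z$ in $F$ meets $E$, contrary to Lemma 1 and Theorem 1. Thus $x$ has at most $c$ surviving neighbors.

So at most $c|E|$ cut edges join $E$ to a survivor. At most $|E|$ have both ends in $E$, since $F$ is a forest. Hence $K\le(c+1)|E|$, and (1) gives the running time. ∎

The second count does not involve $\tau$, which gives a bound for large thresholds as well.

**Corollary 1.** *For every $\tau$, in a run that starts with an empty window and inserts $n$ points, all deletion steps together expire at most $n$ cores and make at most $(c+1)n$ cuts.*

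*Proof.* A point expires as a core at most once. Sum $K\le(c+1)|E|$ over the steps. ∎

**The constant $c$.** Any cover by sets of diameter at most $\epsilon$ can replace the grid. In the plane, six sectors suffice. In general one may take $c=5^d$. Choose a maximal subset of the ball with pairwise distances above $\epsilon/2$. The balls of radius $\epsilon/2$ around its points form a cover. There are at most $5^d$ of them, because the concentric balls of radius $\epsilon/4$ are disjoint and lie in a ball of radius $5\epsilon/4$. The number of cuts per deleted point is then $\tau\,2^{O(d)}$, the same form of dependence as in [10].

## 5 COMPARISON OF THE PROOFS

**Expiring cores.** The proof in [10] considers groups of $\tau-1$ coincident cores and bounds the number of groups by a kissing number. It leaves implicit why other arrangements are no worse. The cell argument treats all arrangements at once.

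**Cut edges.** The proof in [10] takes the average of $|L|$ to be less than two, as the average degree of a forest is. But insertions change the forest between deletions, so the values of $|L|$ are degrees in different forests. Their average can exceed two.

**Example 1.** *Let $d=3$, $\epsilon=5$, $\tau=10$ and $\omega=19$. At time $t$, point $t-19$ leaves, if it exists, and then point $t$ arrives. The locations are as follows.*

| Points | Location |
|---|---|
| 1–5 and 19–23 | $(0,0,-3)$ |
| 6–14 | $(0,0,3)$ |
| 15–18 | $(\pm4,0,0)$ and $(0,\pm4,0)$, one at each |

*Points 1–14 are never cores. Points 15–18 are pairwise nonadjacent cores that expire at time 25. For $i=1,\dots,5$, point $18+i$ counts exactly $(6-i)+4+i=10$ points on arrival, so it is a core until the next deletion. During that time, the DenGraph is a star with this point as center and points 15–18 as leaves. Thus five cores expire with $|L|=4$ and four with $|L|=0$, for an average of $20/9>2$. Repeating these 23 points at widely separated translates gives the same average on an unbounded stream.*

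The example affects only that step of the argument. The theorem of [10] is true, by Theorem 2.

**Charging to insertions.** One could instead bill each cut to the link that created the edge. By itself, this standard device bounds the cuts only by the number of links, and an insertion attempts a link for every neighboring core. Theorem 2 bounds the cuts by the number of deleted points and charges none of them to insertions.

## 6 RELATED WORKS

The closest work is [10]. Nostalgic cores, the algorithm, the split theorem and the amortized bound are all due to its authors, as is the plan of bounding $|E|$ geometrically. We know of no other published proof of their deletion bound.

The path condition is textbook material [1], closely tied to Hu's work on maximum capacity routes [9]. Crouch, McGregor and Stubbs [5] used the same principle for connectivity in a sliding window of edges. Anderson, Blelloch and Tangwongsan [2] developed it for parallel batches. Zhang, Bonifati and Özsu [15, Lemma 4.3] state the edge analogue of Theorem 1. Section 3 and Lemma 1 specialize this known argument and are included to make the proof complete. Recent work simplifies the data structures for incremental spanning forests [4, 6]. These results bound the cost of operations on edges, whereas the issue here is how many edges one departing point removes.

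Cells of diameter $\epsilon$ are standard in algorithms for DBSCAN, where a sufficiently full cell consists of cores. The device appears in Gunawan's thesis, published with de Berg and Roeloffzen [3], and in Gan and Tao [8]. Our first count adapts it by looking at the youngest point of a cell.

Marathe *et al.* [11] bound the independent neighbors of a vertex in a unit disk graph, and they use the six-sector cover. Robins and Salowe [12] bound degrees in geometric minimum spanning trees by packing. Our second count is in the same spirit. The observation added here is that, although the weights in DenForest are times rather than distances, the surviving tree neighbors of a core are pairwise more than $\epsilon$ apart at the moment it expires.

## 7 CONCLUSION

The deletion bound of DenForest follows from two facts about a cell of diameter $\epsilon$. It contains fewer than $\tau$ expiring cores that stay in the window, and at most one surviving tree neighbor of any given expiring core. For fixed dimension and density threshold, every deletion step therefore performs a constant number of data-structure operations per deleted point.
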